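# Lower Bounds for Gridless Sparse Recovery with Atoms of Variable Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds from below the number of atoms returned by the Beurling LASSO in 3D deconvolution, for an ideal band-limited transfer function and generalized Gaussian atoms of variable width. Courbot and Colicchio [6] estimate the cost of their Frank-Wolfe and homotopy solvers from the number of atoms in the image. We show that this number gives no bound on the iteration count, even without noise. With their unit-height atoms, consider the image of *one* Gaussian, narrower than both the resolution limit and the widest atom. For an axisymmetric aperture, an unbounded field of view and a small regularization parameter $\lambda$, no solution is finitely supported. For a periodic field with $S$ measurements and any aperture satisfying a cone condition, relative accuracy $\varepsilon$ requires $\min(S,1/\lambda,1/\varepsilon)^\alpha$ atoms once this minimum is large, where $\alpha>0$ is not explicit. For a cubic aperture, a Gaussian dictionary and $\lambda$ below a constant times $S^{-2}$, the unique solution has $(1-o(1))S$ atoms, which matches the representer theorem. Finally, for every continuous renormalization of the Gaussian dictionary by width, some fixed positive image with finitely many atoms requires polynomially many atoms in $S$, for suitable $\lambda$.

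**Key words.** Beurling LASSO, lower bounds, homotopy algorithm, Sliding Frank-Wolfe, 3D deconvolution, minimal extrapolation

## 1. Introduction.

**1.1. Observation model and hypotheses.** We consider the deconvolution of a noiseless 3D image made of a few atoms. As in [6, (4.1)], the atoms are the unit-height generalized Gaussians
$$G_\theta(x)=\exp\Big(-\frac{|x-m|^d}{2\sigma^d}\Big),\qquad \theta=(m,\sigma,d).$$
The shape $(\sigma,d)$ ranges over $\mathcal K=[\sigma_1,\sigma_2]\times[d_1,d_2]$, with $0<\sigma_1<\sigma_2$ and $1<d_1\le2\le d_2$. The case $d_1=d_2=2$ is the *Gaussian dictionary*. We omit $d$ when it equals $2$. A finite signed measure $\mu$ on the parameters represents the object $u_\mu=\int G_\theta\,d\mu(\theta)$.

The transfer function is the indicator of an *aperture*, that is, a nonempty compact set $\Omega=-\Omega\subset\mathbb R^3$. Throughout we assume a cone condition: for some $r_0>0$,

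$$\text{each }\xi\in\Omega\text{ admits a ball }B\text{ of radius }r_0\text{ with }\operatorname{conv}(\{\xi\}\cup B)\subset\Omega. \tag{1.1}$$

Balls and boxes satisfy (1.1). So does the missing-cone aperture of tomographic diffractive microscopy, which is a convex lens rotated about the optical axis. Let $R_i=\max_\Omega|\xi_i|$ and $R^2=R_1^2+R_2^2+R_3^2$.

The field of view has side $L\in(0,\infty]$.

- If $L<\infty$, it is periodic and the centers lie in $[-L/2,L/2)^3$. We set $\Lambda=(2\pi/L)\mathbb Z^3$ and $\omega_L=L^{-3}\sum_{\xi\in\Lambda}\delta_\xi$. There are $S=\#(\Omega\cap\Lambda)$ real measurements, and $S\asymp L^3$ for large $L$.
- If $L=\infty$, the centers lie in $\mathbb R^3$. We set $d\omega_\infty=(2\pi)^{-3}d\xi$ and $S=\infty$.

With $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, the imaging operator is $\Phi\mu=\hat u_\mu|_\Omega$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega,\omega_L)$. For finite $L$, this norm is proportional to the Euclidean norm of the blurred image on any sufficiently fine voxel grid. The observation is $y=\hat u_0|_\Omega$, where $u_0=u_{\mu_0}$ and $\mu_0$ is finitely supported and independent of $L$.

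**1.2. Gridless sparse recovery.** Write $|\mu|$ for the variation of $\mu$, $\|\mu\|$ for its total mass, and $N(\mu)\le\infty$ for the cardinality of its support. The constrained and penalized forms of the Beurling LASSO (BLASSO) are

$$\min_\mu\ \|\mu\|\quad\text{subject to}\quad\|y-\Phi\mu\|_2\le\varrho, \tag{$\mathcal P_1$}$$

$$\min_\mu\ J_\lambda(\mu),\qquad J_\lambda(\mu)=\tfrac12\|y-\Phi\mu\|_2^2+\lambda\|\mu\|, \tag{$\mathcal P_\lambda$}$$

with $\varrho,\lambda>0$. When $S$ is finite, the representer theorem provides a solution with at most $S$ atoms [3]. Under uniqueness and non-degeneracy hypotheses, Sliding Frank-Wolfe (SFW) terminates finitely [7], and related methods converge linearly [9, 14]. For normalized Gaussians with unknown diagonal covariances, sparsity of the positive BLASSO is proved in [10] under a separation condition.

Several failures of sparsity are known. In one dimension, two close spikes of opposite signs are not recovered [8], and the minimizer is an alternating comb [5]. Non-discrete minimizers can coexist with discrete ones [1]. Poon and Peyré [15] observed numerically that Frank-Wolfe keeps creating small spikes in some degenerate 2D examples.

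**1.3. Homotopy.** Courbot and Colicchio [6] introduce a boosted version of SFW, called BSFW. They approach $(\mathcal P_1)$ by solving $(\mathcal P_{\lambda_t})$ for a decreasing sequence of parameters, with warm starts. With exact inner solutions, their rule gives

$$\lambda_t=\lambda_0(1+c)^{-t},\qquad\lambda_0=\|\Phi^\top y\|_\infty,\qquad c>0. \tag{1.2}$$

Here $\lambda_0$ is bounded uniformly in $L\ge1$. Their complexity estimates [6, §2.3 and §3.3] suppose that an image with $K$ atoms takes about $K$ inner iterations. In their worst case, each homotopy step adds one atom.

An inner iteration of either solver adds at most one atom. Hence $N(\mu)$ is a lower bound on the total number of inner iterations needed to reach $\mu$ from zero. This holds for any local descent and any sequence $(\lambda_t)$.

**1.4. This paper.** We show that the combination of variable widths and a band limit rules out any iteration bound in terms of $K$. The main example has $K=1$: a Gaussian of width $\sigma_0<\min(\sigma_2,\sqrt3/R)$.

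In section 2, we take $L=\infty$ and an axisymmetric aperture, and show that this image has no finitely supported solution for small $\lambda$. For a ball and a Gaussian dictionary of sub-resolution widths, we also find the best convergence rate, which is slower than linear. In section 3, we allow finite $L$. We prove a polynomial lower bound for approximate solutions, valid whenever the band limit strictly lowers the mass needed to represent the object. For a cubic aperture and the Gaussian dictionary, we attain the representer bound asymptotically. Section 4 treats other normalizations of the Gaussian dictionary.

In contrast with the comb of [5], the examples are positive, and most have a single atom. To our knowledge, no polynomial lower bound for near-minimizers with a general aperture was known.

In what follows, $g_\sigma$ is the centered Gaussian probability density with covariance $\sigma^2I$. One-atom images are centered at the origin. The letters $C$ and $c'$ denote positive constants that may change from line to line.

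## 2. One atom without a sparse solution.

We first recall the optimality conditions, then identify the property of an image that drives the lower bounds.

**2.1. Certificates and the extrapolation gap.** For a bounded function $p$, let $\eta_p(\theta)=\int_{\mathbb R^3}pG_\theta$. To a measure $\mu$ we associate

$$F=\hat u_\mu-\hat u_0,\qquad p(x)=-\frac1\lambda\int_\Omega F(\xi)e^{i\xi\cdot x}d\omega_L(\xi),\qquad\eta=\eta_p. \tag{2.1}$$

The following facts are standard [4, 8]. Problem $(\mathcal P_\lambda)$ has solutions, and they all have the same image under $\Phi$, hence the same *certificate* $\eta$. A measure $\mu$ is a solution if and only if $|\eta|\le1$ and $\int\eta\,d\mu=\|\mu\|$. For $L=\infty$, $\eta$ tends to zero at infinity. If $\mu^*$ is a solution with certificate $\eta$, expanding the square gives

$$J_\lambda(\mu)-J_\lambda(\mu^*)=\tfrac12\|\Phi(\mu-\mu^*)\|_2^2+\lambda\Big(\|\mu\|-\int\eta\,d\mu\Big). \tag{2.2}$$

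For real $f\in L^1(\mathbb R^3)$, define two infima over measures on $\mathbb R^3\times\mathcal K$:
$$A_\Omega(f)=\inf\{\|\mu\|:\hat u_\mu=\hat f\text{ on }\Omega\},\qquad A(f)=\inf\{\|\mu\|:u_\mu=f\}.$$
We set $v=A_\Omega(u_0)$ and say that $\mu_0$ **has a gap** if $v<A(u_0)$.

Reducing the centers modulo $L$ preserves $\hat u_\mu$ on $\Lambda$ and does not increase the mass. Thus, for every $L$,

$$\min(\mathcal P_1)\le v,\qquad\min J_\lambda\le\lambda v. \tag{2.3}$$

**Lemma 2.1.** *Let $\beta(\sigma)=\sigma^3e^{-\sigma^2R^2/2}$.*

1. *$A_\Omega(f)\le C_\Omega\|f\|_{L^1}$, where $C_\Omega$ depends only on $\Omega$ and $\sigma_2$.*
2. *There is a real $p_0\in L^\infty$ with spectrum in $\Omega$ such that $|\eta_{p_0}|\le1$ and $\int p_0u_0=v$.*
3. *If $p$ is bounded with spectrum in $\Omega$, then $\sigma\mapsto\sup_m|\eta_p(m,\sigma)|/\beta(\sigma)$ is nondecreasing.*

*Proof.* (1) Choose a real even Schwartz function $\phi$ with $\hat\phi\,\hat G_{0,\sigma_2}=1$ on $\Omega$. Use Gaussians of width $\sigma_2$ whose centers have density $f*\phi$.

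(2) $A_\Omega$ is a seminorm. By Hahn-Banach, it dominates a linear form taking the value $v$ at $u_0$. By (1), this form is integration against some $p_0\in L^\infty$. It vanishes on every $f$ with $\hat f|_\Omega=0$, so $p_0$ has spectrum in $\Omega$. Also $|\eta_{p_0}(\theta)|\le A_\Omega(G_\theta)\le1$.

(3) On bounded functions with spectrum in $\Omega$, Bernstein's inequality [2, Ch. 11] gives $\|\partial_if\|_\infty\le R_i\|f\|_\infty$. So the Laplacian has norm at most $R^2$ on this space. For $\sigma<\sigma'$,
$$p*g_\sigma=e^{-(\sigma'^2-\sigma^2)\Delta/2}(p*g_{\sigma'}).$$
Hence $e^{\sigma^2R^2/2}\|p*g_\sigma\|_\infty$ is nondecreasing. Finally, $\eta_p(\cdot,\sigma)=(2\pi)^{3/2}\sigma^3\,p*g_\sigma$. ∎

The heat equation used in (3) is also a known source of weak identifiability in location-scale mixtures [11].

**2.2. A single atom with a gap.** Let $\sigma_*=\min(\sigma_2,\sqrt3/R)$. This is the unique maximizer of $\beta$ on $(0,\sigma_2]$.

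**Proposition 2.2.** *The measure $\mu_0=\delta_{\theta_0}$ has a gap if $G_{\theta_0}$ is a Gaussian of width $\sigma_0<\sigma_*$. For any exponent, it has a gap if $\|G_{\theta_0}\|_{L^1}<1/C_\Omega$.*

*Proof.* Since $|u_\mu|\le\|\mu\|$ and $u_0(0)=1$, we have $A(u_0)=1$. In the first case, Lemma 2.1 gives $v=\eta_{p_0}(0,\sigma_0)\le\beta(\sigma_0)/\beta(\sigma_*)<1$. The second case follows from Lemma 2.1(1). ∎

The threshold $\sqrt3/R$ is exact for a box and the Gaussian dictionary. Indeed, if $\sigma_0R\ge\sqrt3$, the box contains a frequency $\xi$ with $\sigma_0|\xi|=\sqrt3$. The width $\sigma_0$ maximizes $|\hat G_{m,\sigma}(\xi)|$, so matching this frequency already requires mass $1$.

For the Gaussian dictionary with $\sigma_2R<\sqrt3$, Lemma 2.1(3) also shows that the certificate of a solution satisfies

$$|\eta(m,\sigma)|\le\beta(\sigma)/\beta(\sigma_2)\le1-c'(\sigma_2-\sigma). \tag{2.4}$$

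In that case, solutions only use the width $\sigma_2$.

**2.3. Convergence analysis.**

**Proposition 2.3** (No finite termination). *Let $L=\infty$, let $\Omega$ be invariant under rotations about the third axis, and let $\mu_0=\delta_{\theta_0}$ have a gap. There is $\lambda_*>0$ such that, for $0<\lambda<\lambda_*$, no solution of $(\mathcal P_\lambda)$ is finitely supported.*

The proof is in Appendix A. In this setting, neither SFW nor BSFW can reach a solution, and an exact homotopy cannot complete its first step below $\lambda_*$. So the hypotheses behind finite termination in [6, 7] cannot be replaced by sparsity of the image and absence of noise. Solutions are supported in the compact set $\{|\eta|=1\}$. The conclusion therefore persists when the centers are confined to a sufficiently large ball, depending on $\lambda$.

In the isotropic case, we can determine how fast finite sums approach the optimum.

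**Proposition 2.4** (No linear convergence). *Let $L=\infty$ and $\Omega=\{|\xi|\le R_0\}$. Take the Gaussian dictionary, $\mu_0=\delta_{(0,\sigma_0)}$ with $\sigma_0<\sigma_2<1/R_0$, and a fixed $\lambda<\lambda_*$. The solution is unique, and is a finite combination of uniform measures on concentric spheres, possibly including their center. As $N\to\infty$,*
$$e^{-C\sqrt N\log N}\le\inf_{N(\mu)\le N}J_\lambda(\mu)-\min J_\lambda\le e^{-c'\sqrt N\log N}.$$

Thus no method adding boundedly many atoms per iteration converges linearly on this image. The proof is in Appendix B. Deducing concentric spheres from symmetry and analyticity is a classical argument in information theory [16]. Quadrature and moment arguments of a related kind are used for Gaussian mixtures in [13].

## 3. Number of atoms along the homotopy.

**3.1. Motivation.** Proposition 2.3 relies on an exact symmetry and on infinitely many measurements. A finite image has neither, and a practical solver stops at a tolerance. The next result requires no symmetry and allows a tolerance.

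**3.2. Approximate solutions.**

**Proposition 3.1** (Polynomial lower bound). *Let $\mu_0$ be finitely supported and have a gap. There are $\alpha,T_0>0$, depending only on $\mu_0$, $\Omega$ and the dictionary, with the following property. Let $L\le\infty$, $\lambda>0$ and $\varepsilon\ge0$ satisfy*
$$T:=\min(S,1/\lambda,1/\varepsilon)\ge T_0.$$
*Then every $\mu$ with $J_\lambda(\mu)\le(1+\varepsilon)\min J_\lambda$ has $N(\mu)\ge T^\alpha$.*

*The same holds, with $\varrho$ in place of $\lambda$, for every $\mu$ that is feasible for $(\mathcal P_1)$ and has mass at most $1+\varepsilon$ times the minimum.*

By (1.2), the $t$-th homotopy solution has at least $\min(S,(1+c)^t/\lambda_0)^\alpha$ atoms once this minimum is large. This bound is exponential in $t$ until it reaches a power of $S$. By Proposition 2.2, it applies to a single narrow atom seen through the missing-cone aperture, with the full dictionary of generalized Gaussians.

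The proof is in Appendix C. A measure with few atoms that fits the data on $\Omega$ also fits them slightly outside $\Omega$. This allows us to test it against a spatially localized version of $p_0$. If its mass is nearly optimal, the test bounds all its moments. In the limit we obtain a measure with exponential tails, and analytic continuation contradicts the gap.

**3.3. Exact solutions and time complexity.** In the next example, the number of atoms is asymptotically the largest that a unique solution can have.

**Proposition 3.2** (The representer bound is attained). *Take the Gaussian dictionary, $\Omega=[-\pi,\pi]^3$ and $L=2n$ with $n\ge1$ an integer, so that $S=(2n+1)^3$. Let $\mu_0=\delta_{(0,\sigma_0)}$ with $\sigma_0<\sigma_*=\min(\sigma_2,1/\pi)$. Set*
$$\tau=\sigma_*^2-\sigma_0^2,\qquad\gamma=(2\pi)^{3/2}\beta(\sigma_*),\qquad\bar\lambda_n=8\gamma^2(\sigma_0\tau/\sigma_*)^3\,n^{-6}.$$
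*For $0<\lambda<\bar\lambda_n$, problem $(\mathcal P_\lambda)$ has a unique solution, with exactly $(2n)^3$ atoms. This measure is also the unique solution of $(\mathcal P_1)$ for $\varrho=\lambda n^{3/2}/\gamma$.*

For fixed $c$, the sequence (1.2) falls below $\bar\lambda_n\asymp S^{-2}$ after $O(\log S)$ steps. Completing these steps takes at least $(1-o(1))S$ inner iterations, although $K=1$. The parameter $K$ in the cost estimates [6, (2.4)–(2.5)] must then be taken at least of order $S$.

The order $S$ persists for every aperture if all widths are below the resolution limit and $\lambda$ is much smaller.

**Proposition 3.3.** *Take the Gaussian dictionary and $\mu_0=\delta_{(0,\sigma_0)}$, with $\sigma_0<\sigma_2<\sqrt3/R$. There is $c'>0$ such that, for all large finite $L$ and all $\lambda\le L^{-L}$, every solution of $(\mathcal P_\lambda)$ has at least $c'S$ atoms.*

Both propositions are proved in Appendix D.

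## 4. Other normalizations.

One-atom images are recovered up to a shrinkage of the weight if all blurred atoms have the same norm, by the Cauchy-Schwarz inequality. It is natural to ask whether a normalization restores sparsity for all positive images. We therefore replace the Gaussian atoms by
$$G_{m,\sigma}(x)=b(\sigma)\,g_\sigma(x-m),$$
where $b$ is positive, continuous on $[\sigma_1,\sigma_2]$ and independent of $L$. The proofs of Lemma 2.1(1)–(2) and Proposition 3.1 apply unchanged, with constants depending on $b$.

**Proposition 4.1** (No normalization restores sparsity). *For every aperture and every such $b$, one of the following holds.*

1. *If $\max b>b(\sigma_1)$, some positive finitely supported $\mu_0$ has a gap, so Proposition 3.1 applies to it. Four atoms suffice if $b$ has a positive right derivative at $\sigma_1$.*
2. *If $\max b=b(\sigma_1)$, let $\mu_0=\delta_{(0,\sigma_0)}$ with $\sigma_0>\sigma_1$. There are $\kappa,c'>0$ such that, for all large finite $L$ and $\lambda=L^{-\kappa L}$, every solution of $(\mathcal P_\lambda)$ has at least $c'S$ atoms.*

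The proof is in Appendix E. Four atoms suffice for the $L^2$ normalizations before and after the blur, $b=1/\|g_\sigma\|_{L^2}$ and $b=1/\|\hat g_\sigma\|_{L^2(\Omega,d\xi)}$. The unit-mass normalization $b=1$ falls under the second case.

## 5. Discussion.

For band-limited deconvolution with atoms of variable width, sparsity of the image does not bound the size of the BLASSO solution. The obstruction lies in the optimization problem, so a better descent or continuation rule cannot remove it. An iteration bound in terms of $K$ needs further hypotheses, such as resolved and separated atoms. Our examples say nothing against that regime.

Two quantitative questions remain. The exponent in Proposition 3.1 comes from a compactness argument, and we do not know its best value. We also do not know whether the very small values of $\lambda$ in Propositions 3.3 and 4.1(2) are necessary.

## Appendix A. Absence of finitely supported solutions.

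We prove Proposition 2.3 in three steps.

*First step: distinct atoms are linearly independent.* Given finitely many atoms, choose a unit vector $z$ such that distinct centers have distinct values of $z\cdot m$. As $t\to\infty$,
$$\log G_\theta(tz)=-\frac{t^d-d\,t^{d-1}z\cdot m+O(t^{d-2})}{2\sigma^d}.$$
Since $d>1$, the difference of these expressions for two distinct atoms tends to $\pm\infty$. In a nontrivial linear combination, one term therefore dominates all the others.

*Second step: a finitely supported solution $\mu$ has its centers on the axis.* Any rotation $\mu'$ of $\mu$ about the axis is a solution, so $\hat u_{\mu'}=\hat u_\mu$ on $\Omega$. Both functions are analytic and $\Omega$ contains a ball, so $u_{\mu'}=u_\mu$. By the first step, $\mu'=\mu$. A finite set of centers invariant under all these rotations lies on the axis.

*Third step: measures on the axis are not optimal for small $\lambda$.* Suppose that $\lambda_j\to0$ and that $\mu_j$ solves $(\mathcal P_{\lambda_j})$ with centers on the axis. By (2.3), $\|\mu_j\|\le v<1$ and $F_j\to0$ in $L^2(\Omega)$.

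Fix an open ball $B\subset\Omega$. By Fubini's theorem, after passing to a subsequence, there is $\zeta$ such that the disc $B_\zeta=B\cap\{\xi_3=\zeta\}$ is nonempty and $F_j\to0$ in $L^2(B_\zeta)$. Let $\nu_j$ be the image on $\mathcal K$ of the complex measure $e^{-i\zeta m_3}\mu_j$. Then
$$\hat u_{\mu_j}(\xi)=\int_{\mathcal K}\hat G_{(0,s)}(\xi)\,d\nu_j(s)\qquad(\xi\in B_\zeta).$$
Along a further subsequence, $\nu_j$ converges weak-$*$ to some $\nu$ with $\|\nu\|\le v$.

The function $W=\int G_{(0,s)}\,d\nu(s)-u_0$ is continuous, radial and exponentially decaying, and $\hat W=0$ on $B_\zeta$. Being radial, $\hat W$ vanishes on an open spherical shell. Being analytic, it vanishes everywhere. Thus $0=W(0)=\nu(\mathcal K)-1$, which contradicts $\|\nu\|<1$. ∎

## Appendix B. The optimal rate in the isotropic case.

We prove Proposition 2.4. Constants may depend on $\lambda$.

*Structure of the solution.* Here $R=\sqrt3R_0$, so (2.4) applies. We regard solutions as measures on the centers, with width $\sigma_2$. They are compactly supported and their Fourier transforms agree on $\Omega$. So the solution $\mu^*$ is unique, hence rotation invariant.

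The function $\eta(\cdot,\sigma_2)$ is radial, analytic and tends to zero. Thus $\{|\eta|=1\}$ is a finite union of concentric spheres, where we allow radius zero. By Proposition 2.3, $\mu^*$ puts a nonzero multiple of the uniform measure on a sphere $\Sigma$ of positive radius.

*Upper bound.* On each sphere, take the product of a Gauss rule in height and an equispaced rule in longitude. This gives a positive quadrature with at most $(D+1)^2$ nodes that is exact in degree $D$. Replacing each uniform measure by its quadrature gives $\mu$ with $O(D^2)$ atoms and $\|\mu\|=\int\eta\,d\mu=\|\mu^*\|$. The moments of $\mu-\mu^*$ vanish up to degree $D$. By Taylor's formula and (2.2), the excess objective is at most $(C^D/D!)^2$. Take $D\asymp\sqrt N$.

*Lower bound.* Let $N(\mu)\le N$ and $E=J_\lambda(\mu)-J_\lambda(\mu^*)\le1$. Then $\|\mu\|\le C$. Fix a ball $B$ about the origin outside which $|\eta|\le1/2$ for all widths. By (2.2) and (2.4),
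$$|\mu|(\{m\notin B\})+\int(\sigma_2-\sigma)\,d|\mu|\le CE.$$
Delete the atoms centered outside $B$ and give the others width $\sigma_2$. The resulting measure $\mu'$ satisfies $\|\Phi(\mu'-\mu)\|_2\le CE$. By (2.2) again, the measure $\nu=\mu'-\mu^*$ on $B$ satisfies

$$\|\nu\|\le C,\qquad\|\hat\nu\|_{L^2(\Omega)}\le C\sqrt E. \tag{B.1}$$

Let $n=\lfloor\sqrt N\rfloor$. Harmonic polynomials of degree at most $n$ form a space of dimension $(n+1)^2>N$. Choose a nonzero real one, $Y$, vanishing at the centers of $\mu'$, and scale it so that $Y^2$ has mean $1$ on $\Sigma$. Expansion in spherical harmonics gives $|Y|\le C^n$ on $B$.

Let $P=Y^2\prod_i(|x|^2-\rho_i^2)$, where the $\rho_i$ are the radii of the other spheres. Its degree is at most some integer $D=2n+O(1)$, and $|\int P\,d\nu|$ is a positive constant independent of $N$ and $\mu$.

For polynomials of degree at most $2D$ in three variables, the $\ell^1$ norm of the coefficients and the $L^2$ and $L^\infty$ norms on a fixed ball are equivalent within factors $C^D$. Hence some moment of $\nu$ of degree at most $D$ has modulus at least $C^{-D}$.

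The Taylor polynomial of $\hat\nu$ of degree $2D$ therefore has a coefficient of modulus at least $C^{-D}/D!$. Its $L^2(\Omega)$ norm obeys a lower bound of the same form. The Taylor remainder is at most $C^D/(2D)!$ on $\Omega$. For large $N$, (B.1) gives $\sqrt E\ge C^{-D}/D!$, as required. ∎

## Appendix C. The polynomial lower bound.

We prove Proposition 3.1. Beyond Lemma 2.1(2), we only use continuity of the atoms and the uniform bound

$$0\le G_\theta(m+x)\le C_1e^{-|x|}. \tag{C.1}$$

For $T\ge1$, both forms of near-optimality imply, by (2.3),
$$\|\mu\|\le v+v/T,\qquad\|F\|_2^2\le(1+4v)/T.$$
Suppose that the proposition fails. Then for each $j\ge1$ there is an instance with $T_j\ge j^j$ and $N(\mu_j)<T_j^{1/j}$. Set $N_j=\lceil T_j^{1/j}\rceil+N(\mu_0)$, and drop the index $j$.

We have $N\to\infty$, and $\nu=\mu-\mu_0$ has bounded mass and at most $N$ atoms. Call a sequence *negligible* if it is $O(N^{-q})$ for every $q$. Then
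$$1/L,\qquad(\|\mu\|-v)_+,\qquad\|F\|_2$$
are negligible. Set $\delta=N^{-4}$. In the first three steps, an integer $r\ge1$ is fixed, and $\Omega'=\{\xi:\operatorname{dist}(\xi,\Omega)\le r\delta\}$.

*First step: $\int_{\Omega'}|F|\,d\omega_L$ is negligible.* We use an annihilating polynomial of small norm. This device comes from Halász's work on Turán's power sum method; see [12].

For large $N$, choose a cubic lattice $\Gamma$ of spacing in $[\delta/2,\delta]$, contained in $\Lambda$ if $L<\infty$. The measure $\omega_L$ is invariant under $\Gamma$.

Given $\xi\in\Omega'$, take $\xi'\in\Omega$ within $r\delta$ of $\xi$, and let $\xi''$ be the center of the ball that (1.1) provides for $\xi'$. Put $t=(r+1)\delta/r_0$, and choose $h\in\Gamma$ within $\delta$ of $t(\xi''-\xi')$. For $l\ge1$, the point $\xi+lh$ lies within $(r+l)\delta\le ltr_0$ of $\xi'+lt(\xi''-\xi')$. Hence

$$\xi+lh\in\Omega\qquad\text{for }1\le l\le1/t. \tag{C.2}$$

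Since $|h|=O(\delta)$, the vectors $h$ obtained in this way form a set $H$ of bounded cardinality.

Let $\rho=e^{-1/N}$ and
$$Q(z)=(1-z)\sum_{k=0}^{N^2-1}(\rho z)^k.$$
Then $Q(0)=1$. On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$, so
$$|Q(z)|\le\rho^{-1/2}(1+e^{-N})\le e^{2/N},\qquad|Q(z)|\le N^2|1-z|.$$

Let $m_1,\dots,m_N$ be a list containing all centers of $\nu$. For a fixed integer $q\ge1$, set
$$P(z)=\prod_{k=1}^NQ(ze^{ih\cdot m_k})^q=1+\sum_{l=1}^{qN^3}a_lz^l.$$
We have $|P|\le e^{2q}$ on the circle, so $|a_l|\le e^{2q}$. For each $k$, we also have
$$|P(e^{-ih\cdot x})|\le e^{2q}\big(N^2|h|\,|x-m_k|\big)^q.$$
Apply this bound to each atom of $\nu$, with its own center. By (C.1),
$$F(\xi)+\sum_{l=1}^{qN^3}a_lF(\xi+lh)=\int u_\nu(x)e^{-i\xi\cdot x}P(e^{-ih\cdot x})\,dx=O(N^{-2q}).$$

For large $N$ we have $qN^3\le1/t$. By (C.2), uniformly on $\Omega'$,
$$|F(\xi)|\le e^{2q}\sum_{h\in H}\sum_{l=1}^{qN^3}(\mathbf 1_\Omega|F|)(\xi+lh)+O(N^{-2q}).$$
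Since $\omega_L(\Omega')$ is bounded, integration gives $\int_{\Omega'}|F|\,d\omega_L=O(N^3\|F\|_2+N^{-2q})$. As $q$ is arbitrary, the claim follows.

*Second step: localization of the certificate.* Let $\phi$ be the square of the Fourier transform of a smooth radial probability density supported in the ball of radius $1/2$. It is a Schwartz function with $0\le\phi\le1$, and $\phi(x)=\mathbb E\cos(X\cdot x)$ for a random vector $X$ with $|X|\le1$. Define
$$a(x)=\delta^{-1}\sqrt{1-\phi(\delta x)},\qquad\chi=1-(\delta a)^{2r},\qquad\psi=p_0\chi.$$
The identity $1-\phi(x)=2\,\mathbb E\sin^2(X\cdot x/2)$ and Minkowski's inequality show that $a$ is $1$-Lipschitz. Moreover, $\phi$ has a unique, non-degenerate maximum at $0$ and vanishes at infinity. So, for some $c_0>0$ depending only on $\phi$,

$$c_0\min(|x|,1/\delta)\le a(x)\le|x|. \tag{C.3}$$

We have $\chi(x)=1-(1-\phi(\delta x))^r$. Thus $0\le\chi(x)\le r\phi(\delta x)$, and $\chi$ has spectrum in the ball of radius $r\delta$. It follows that $\hat\psi$ is continuous, supported in $\Omega'$, and $O(\delta^{-3})$. For finite $L$, the Fourier series of the periodization of $\psi$ gives
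$$\sum_{k\in\mathbb Z^3}\int\psi(x+Lk)u_\nu(x)\,dx=\int_{\Omega'}\hat\psi(-\xi)F(\xi)\,d\omega_L(\xi).$$
For $L=\infty$, the identity holds with only the term $k=0$. The right side is negligible by the first step.

The terms $k\ne0$ have a negligible sum. Indeed, for large $L$, every center $m$ of $\nu$ lies in $[-L/2,L/2]^3$. Where $|x-m|\le L/4$, we have $\sum_{k\ne0}|\psi(x+Lk)|=O((\delta L)^{-4})$. Elsewhere this sum is bounded, and the integral of the atom is $O(1/L)$. Hence

$$\int\psi u_\mu-\int\psi u_0\quad\text{is negligible.} \tag{C.4}$$

*Third step: moment bounds.* Fix $B>2$, larger than the norms of the centers of $\mu_0$, such that
$$C_1\|p_0\|_\infty\int(e^{2|x|/B}-1)e^{-|x|}\,dx\le\tfrac12.$$
This constant does not depend on $r$. For $s\ge0$, let
$$I(s)=C_1\|p_0\|_\infty\int\big((s+|x|)^{2r}-s^{2r}\big)e^{-|x|}\,dx.$$
If $s\ge Br$, then $(1+|x|/s)^{2r}\le e^{2|x|/B}$, so $I(s)\le s^{2r}/2$. Since $I$ is nondecreasing, $I(s)\le\frac12\max(s,Br)^{2r}$ for all $s$.

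The Lipschitz bound on $a$ and (C.1) now give
$$|\eta_\psi(\theta)-\chi(m)\eta_{p_0}(\theta)|\le\delta^{2r}I(a(m))\le\tfrac12\delta^{2r}\max(a(m),Br)^{2r}.$$
Since $|\eta_{p_0}|\le1$, every atom satisfies
$$|\eta_\psi(\theta)|\le1-\tfrac12(\delta a(m))^{2r}+\tfrac12(Br\delta)^{2r}.$$
The atoms of $\mu_0$ have $a(m)\le Br$, so they satisfy $|\eta_\psi-\eta_{p_0}|\le\frac32(Br\delta)^{2r}$. Insert these two estimates in (C.4) and use $\int p_0u_0=v$. Up to a negligible term,
$$v-\tfrac32\|\mu_0\|(Br\delta)^{2r}\le\|\mu\|-\tfrac12\delta^{2r}\int a(m)^{2r}d|\mu|+\tfrac12\|\mu\|(Br\delta)^{2r}.$$
Negligible terms, including $(\|\mu\|-v)_+$, still tend to zero after division by $\delta^{2r}$. Therefore, for every $r\ge1$,

$$\limsup\int a(m)^{2r}\,d|\mu|\le(3\|\mu_0\|+v)(Br)^{2r}. \tag{C.5}$$

*Fourth step: analytic continuation.* By (C.3) and (C.5) with $r=1$, the measures $|\mu|$ are tight. Apply Prokhorov's theorem to the positive and negative parts of $\mu$. A subsequence converges narrowly to some $\mu_\infty$ with $\|\mu_\infty\|\le v$ and
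$$\int|m|^{2r}\,d|\mu_\infty|\le(3\|\mu_0\|+v)(Br/c_0)^{2r}\qquad(r\ge1).$$
Since $(2r)!\ge(2r/e)^{2r}$, the integral $\int\cosh(s|m|)\,d|\mu_\infty|$ is finite for small $s>0$. With (C.1), this shows that $F_\infty=\hat u_{\mu_\infty}-\hat u_0$ is real analytic on $\mathbb R^3$.

By tightness, $F\to F_\infty$ uniformly on $\Omega$. Since $\|F\|_2\to0$ and $L\to\infty$, convergence of Riemann sums shows that $F_\infty$ vanishes on a ball contained in $\Omega$. So it vanishes everywhere, and $u_{\mu_\infty}=u_0$. Thus $A(u_0)\le v$, which contradicts the gap. ∎

## Appendix D. Solutions with order $S$ atoms.

*Proof of Proposition 3.2.* The construction follows the alternating interpolation formulas behind Bernstein's inequality [2, Ch. 11]. Expand $f(\xi)=e^{\tau\xi^2/2}$ on $[-\pi,\pi]$ as the absolutely convergent series $\sum_{j\in\mathbb Z}f_je^{-ij\xi}$. We have $f_0\ge1>\tau$. For $j\ne0$, two integrations by parts and $f''\ge\tau$ give
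$$(-1)^jf_j=\frac1{\pi j^2}\int_0^\pi f''(\xi)\big(1-(-1)^j\cos j\xi\big)\,d\xi\ge\frac\tau{j^2}.$$

For $-n\le j<n$, set $w_j=\sum_{l\in\mathbb Z}f_{j+2nl}$. All terms of this sum have the same sign, so $(-1)^jw_j\ge\tau/n^2$. Moreover, $\sum_jw_je^{-ij\xi}=f(\xi)$ for $\xi=\pi k/n$ with $|k|\le n$. Define
$$\mu_\lambda=\sum_{j\in\{-n,\dots,n-1\}^3}\Big[\Big(\frac{\sigma_0}{\sigma_*}\Big)^3w_{j_1}w_{j_2}w_{j_3}-\frac\lambda{8\gamma^2}(-1)^{j_1+j_2+j_3}\Big]\delta_{(j,\sigma_*)}.$$
For $\lambda<\bar\lambda_n$, every weight is nonzero and has sign $(-1)^{j_1+j_2+j_3}$.

The first terms in the brackets reproduce $y$. The second terms give $F=-\lambda L^3/(8\gamma)$ at the eight corners of $\Omega$, and $F=0$ elsewhere on $\Omega\cap\Lambda$. By (2.1),
$$p(x)=\frac1\gamma\prod_{i=1}^3\cos\pi x_i,\qquad\eta(m,\sigma)=\frac{\beta(\sigma)}{\beta(\sigma_*)}\prod_{i=1}^3\cos\pi m_i.$$
So the optimality conditions hold. Every solution is supported on $\{|\eta|=1\}$, which is the support of $\mu_\lambda$. Invertibility of the discrete Fourier transform then gives uniqueness.

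Finally, $\|F\|_2=\lambda n^{3/2}/\gamma$. A solution of $(\mathcal P_1)$ at this level has mass and residual at most those of $\mu_\lambda$. It therefore solves $(\mathcal P_\lambda)$ and equals $\mu_\lambda$. ∎

Proposition 3.3 follows from (2.4) and the next lemma, which is a quantitative form of Prony's rank argument.

**Lemma D.1.** *Take the Gaussian dictionary with any normalization $b$. Fix $\mu_0=\delta_{(0,\sigma_0)}$, a width $\sigma\ne\sigma_0$ and $\kappa>0$. There is $c'>0$ such that, for all large finite $L$ and $\lambda\le L^{-\kappa L}$, every solution that only uses the width $\sigma$ has at least $c'S$ atoms.*

*Proof.* We may assume that the solution is a finite sum $\sum_{j=1}^Nw_j\delta_{(m_j,\sigma)}$. By (2.3) and $v\le1$, we have $|F|\le(2\lambda L^3)^{1/2}$ on $\Omega\cap\Lambda$. With $\tau=\sigma^2-\sigma_0^2\ne0$, this gives on $\Omega\cap\Lambda$
$$E(\xi):=\sum_jw_je^{-i\xi\cdot m_j}=\frac{b(\sigma_0)}{b(\sigma)}e^{\tau|\xi|^2/2}+O(L^{3/2-\kappa L/2}).$$

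Let $h=2\pi/L$ and $M=\lfloor c_1L\rfloor$. Fix $0<c_1<\kappa/24$ small enough that, for large $L$, the set $\Omega\cap\Lambda$ contains a block $\xi_0+h\{0,\dots,2M-2\}^3$. The matrix
$$\mathbf E=\big(E(\xi_0+h(k+l))\big)_{k,l\in\{0,\dots,M-1\}^3}$$
has rank at most $N$. Up to an error of operator norm $O(L^{9/2-\kappa L/2})$, it equals $\mathbf D(\mathbf V\otimes\mathbf V\otimes\mathbf V)\mathbf D$. Here $\mathbf D$ is diagonal with entries bounded above and below by positive constants, and $\mathbf V=(e^{\tau h^2kl})_{0\le k,l<M}$.

The matrix $\mathbf V$ is a Vandermonde matrix. For large $L$, its nodes lie in $[1/2,2]$ and are at least $|\tau|h^2/2$ apart. Lagrange interpolation gives
$$\|\mathbf V^{-1}\|\le M\Big(\frac6{|\tau|h^2}\Big)^{M-1}\le L^{4M}.$$
The main term therefore has least singular value at least $c'L^{-12M}$. This exceeds the error for large $L$, since $12c_1<\kappa/2$. Hence $\mathbf E$ is invertible, and $N\ge M^3\ge c'S$. ∎

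## Appendix E. Arbitrary normalizations.

We prove Proposition 4.1.

*First case.* Let $\Pi$ be a probability measure supported on a finite set $Z\subset\mathbb R^3$, and take $\mu_0=\Pi\otimes\delta_{\sigma_1}/b(\sigma_1)$. Then $u_0=\Pi*g_{\sigma_1}$. If $u_\mu=u_0$, dividing Fourier transforms by $\hat g_{\sigma_1}$ gives
$$\Pi=\int b(\sigma)\,\mathcal N\big(m,(\sigma^2-\sigma_1^2)I\big)\,d\mu(m,\sigma).$$
Evaluating both sides on $Z$ yields $1=b(\sigma_1)\mu(Z\times\{\sigma_1\})$. Thus $A(u_0)=1/b(\sigma_1)$.

On the other hand, Lemma 2.1(1) gives, for every width $\sigma$,

$$A_\Omega(u_0)\le\frac1{b(\sigma)}+C\,\|\Pi*g_{\sigma_1}-g_\sigma\|_{L^1}. \tag{E.1}$$

Choose $\sigma$ with $b(\sigma)>b(\sigma_1)$. By Scheffé's lemma, the last term tends to zero as $\Pi$ tends weakly to $\mathcal N(0,(\sigma^2-\sigma_1^2)I)$. So some finitely supported $\Pi$ gives a gap.

If $b$ has a positive right derivative at $\sigma_1$, take $\sigma^2=\sigma_1^2+t^2$. Let $\Pi$ be uniform on the four points $t(\pm1,\pm1,\pm1)$ with an even number of minus signs. It has mean zero and covariance $t^2I$. Taylor's formula for $m\mapsto g_{\sigma_1}(\cdot-m)\in L^1$ shows that the last term of (E.1) is $O(t^3)$. Since $1/b(\sigma)\le1/b(\sigma_1)-c't^2$, there is a gap for small $t$.

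*Second case.* Let $\mu$ be a solution, and let $p$ be the trigonometric polynomial of (2.1). We have $|p*g_{\sigma_1}|\le1/b(\sigma_1)$.

Suppose first that $p$ is not constant. Then $p*g_{\sigma_1}$ is not constant either. For $\sigma>\sigma_1$, the function $p*g_\sigma$ is an average of it against a strictly positive kernel, so
$$|p*g_\sigma|<1/b(\sigma_1)\le1/b(\sigma).$$
Thus $\mu$ only uses the width $\sigma_1$, and Lemma D.1 gives the result for any fixed $\kappa$.

It remains to exclude a constant $p$ when $\kappa$ is small. In that case, $F$ vanishes at all nonzero points of $\Omega\cap\Lambda$. Since $\hat u_0$ has no zeros, $\mu\ne0$ for large $L$, and so $|p|=1/b(\sigma_1)$. It follows that $0\in\Omega$, that $F(0)=-\lambda L^3p$, and that $\mu$ has the sign of $p$. If $p$ were negative, we would have $0\ge\hat u_\mu(0)=b(\sigma_0)-\lambda L^3p>0$. Hence $p=1/b(\sigma_1)$ and $\mu\ge0$.

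By (1.1) and symmetry, $\Omega$ contains a segment $[-t_0z,t_0z]$ with $z\in\mathbb Z^3\setminus\{0\}$ and $t_0>0$. Put
$$n=\lfloor t_0L/2\pi\rfloor,\qquad\psi(x)=\sin^{2n}(\pi z\cdot x/L).$$
This nonnegative trigonometric polynomial has its frequencies in $\Omega\cap\Lambda$. Its mean is $4^{-n}\binom{2n}n\ge1/(2n+1)$. Therefore
$$0\le\int\psi u_\mu\le\int\psi u_0-\frac{\lambda L^3}{(2n+1)\,b(\sigma_1)}.$$
By $|\sin s|\le|s|$ and the formula for Gaussian moments,
$$\int\psi u_0\le b(\sigma_0)\Big(\frac{\pi|z|\sigma_0}L\Big)^{2n}(2n)^n\le b(\sigma_0)\,(C/L)^n.$$
These inequalities are incompatible for large $L$ when $\lambda=L^{-\kappa L}$ and $\kappa<t_0/(2\pi)$. ∎
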